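# Adjustment for Chance to Every Order: Edgeworth Expansions for the Mutual Information of Balanced Clusterings

Claude

*Autonomous unpublished manuscript*

## Abstract

Standardizing mutual information by its mean and variance reduces its selection bias but does not remove it. Higher moments might seem to be of limited use, because mutual information is discrete and a sparse contingency table contains only small integers. We prove that they help at every order. Consider two clusterings of $N$ records into $r,c\ge3$ clusters, each with sizes within a constant factor of their average, and with $N/(rc)$ bounded below. For every $k$, once all clusters exceed a constant size depending on $k$, the first $k$ moments give the distribution function of mutual information under the hypergeometric model with error $O((rc)^{-(k-1)/2})$. This exponent is optimal, and the expansion yields an adjusted measure whose selection bias obeys the same bound. For balanced clusterings with $rc\to\infty$, expansions of all orders hold exactly when the largest cell count tends to infinity in probability. The expansions also hold for the statistic of Fisher's exact test. If $N/(rc)$ is bounded above as well, both exact p-values can be computed deterministically to additive error $N^{-K}$, for any fixed $K$, in $(r+c)(\log N)^{O(1)}$ real operations. The proof rests on Diophantine properties of the logarithms of consecutive integers.

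## 1. Introduction

A clustering solution is often judged by its mutual information (MI) with a reference clustering. Some of this information arises by chance, and the adjusted mutual information of Vinh et al. (2009) removes the mean of that part. Romano et al. (2014) showed that a *selection bias* survives: among random candidates, those with more clusters or fewer records win too often. They proposed the standardized mutual information

$$\mathrm{SMI}=\frac{\mathrm{MI}-E[\mathrm{MI}]}{\sqrt{\mathrm{Var}(\mathrm{MI})}}. \tag{1}$$

Their paper leaves two matters open. Some bias may remain, since two moments do not determine a distribution. Also, they knew of no guarantee for the Normal or Gamma approximations that would turn SMI into a p-value.

We ask how far adjustment by moments can go. To see the difficulty, take two random clusterings with $\sqrt N$ equal clusters each. The cells of their contingency table are then roughly Poisson with mean 1. The Rand index is a function of one integer of order $N$, so it has atoms of polynomial size, and no continuous approximation can be more accurate than these. Up to a constant, $N\cdot\mathrm{MI}$ is an integer combination of $\log2,\log3,\log5,\dots$. If only boundedly many logarithms occurred, it would meet the same barrier.

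Our main finding is that the rare cells with larger counts remove this barrier at every polynomial order. Call the clusterings *balanced* if each has at least three clusters, with sizes within a constant factor of their average. Suppose that they are balanced, that $N/(rc)$ is bounded below, and that all clusters exceed a constant size depending on the order required. Our contributions are as follows.

i) The Edgeworth expansion built from $k$ moments of MI has uniform error $O((rc)^{-(k-1)/2})$, for sparse and dense tables alike. The same holds for Fisher's statistic (Theorem 1).

ii) If $N/(rc)$ is also bounded above, both exact p-values can be computed to any fixed inverse polynomial additive error in a near-linear number of real operations (Theorem 3).

iii) We find the leading errors of the Normal and Gamma approximations (Corollary 1) and the leading selection bias of SMI. We also define a measure $\mathrm{SMI}^{(k)}$ with selection bias $O((rc)^{-(k-1)/2})$, where $\mathrm{SMI}^{(2)}=\mathrm{SMI}$ (Theorem 4).

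Assuming only balance and $rc\to\infty$, we also show that expansions of all orders hold if and only if the largest cell count tends to infinity in probability (Theorem 2).

## 2. Background and Related Work

We first review earlier work on selection bias and null distributions, and then fix notation.

### 2.1. Selection Bias and Null Distributions

Correction for the mean under the hypergeometric model was developed by Hubert & Arabie (1985). Romano et al. (2014; 2016) computed the variances needed to standardize MI and its Tsallis generalizations. Dobra & Gehrke (2001) showed that p-values are nearly unbiased splitting criteria. Klede et al. (2023) proposed p-values for clustering comparison and approximated them by simulation or by a Normal law. Exact methods, from Mehta & Patel (1983) to a recent meet-in-the-middle algorithm (arXiv:2612.32871), enumerate partial tables and become expensive as the dimensions grow.

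With a fixed number of cells, discreteness complicates higher-order approximations to the likelihood ratio statistic (Siotani & Fujikoshi, 1984). With a growing number of cells, Morris (1975) and Koehler (1986) proved central limit theorems under multinomial sampling, and Mirakhmedov (2020) studied large deviations. The closest work to ours is that of Mirakhmedov et al. (2014), who derive Edgeworth expansions for urn models with a single constraint. As in the classical theory, such expansions require separate control of the characteristic function at high frequencies. Here there are $r+c-1$ constraints. Moreover, Cramér's condition, which usually provides that control, fails for every discrete variable.

For sums of independent discrete variables, Diophantine conditions can replace Cramér's condition (Angst & Poly, 2017; Bobkov, 2018; Dolgopyat & Fernando, 2023). We follow this idea. The arithmetic input is a Hermite–Padé estimate of the kind proved by Baker (1964) and Rhin & Toffin (1986). We also borrow three standard devices:

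- conditioning to bound a characteristic function (Götze & Hipp, 1983);
- connectedness arguments for cumulants, as used for permutations by Féray (2018);
- truncation of the cumulant series at a growing order (Saulis & Statulevičius, 1991).

We know of no earlier expansion of arbitrary order for MI or Fisher's statistic in sparse tables.

### 2.2. Notation and Basic Estimates

Two clusterings of $N$ records have sizes $a_1,\dots,a_r$ and $b_1,\dots,b_c$. Under the hypergeometric model, a table $(n_{ij})$ with these marginals has probability

$$\frac{\prod_i a_i!\,\prod_j b_j!}{N!\,\prod_{i,j}n_{ij}!}. \tag{2}$$

Logarithms are natural, and $\Phi,\phi$ are the standard Normal distribution function and density.

| Symbol | Meaning |
|---|---|
| $d=rc$ | number of cells |
| $\mu_{ij}=a_ib_j/N$ | expected count in a cell |
| $\mu=N/d$ | average count |
| $\lambda=\min\{\mu,1\}$, $\nu=\max\{\mu,1\}$ | factors of $\mu=\lambda\nu$ |

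*Table 1. Notation.*

The marginals are **$\Lambda$-balanced** if $r,c\ge3$ and all the ratios $ra_i/N$ and $cb_j/N$ lie in $[1/\Lambda,\Lambda]$. We assume this throughout. The letter $C$ denotes positive constants that may change between occurrences. They depend only on $\Lambda$ and on the fixed parameter ($k$, $K$ or $A$) of the statement at hand. We write $X\asymp Y$ if $Y/C\le X\le CY$. Thus $\mu_{ij}\asymp\mu$.

We study

$$T=\sum_{i,j}f(n_{ij}),\qquad f(x)=x\log x\quad\text{or}\quad f(x)=\log\Gamma(x+1).$$

Let $\sigma^2=\mathrm{Var}(T)$ and $Z=(T-E[T])/\sigma$. For the first choice, $T-N\cdot\mathrm{MI}$ is constant, so $Z=\mathrm{SMI}$. For the second, $P(T\ge T_{\rm obs})$ is the p-value of Fisher's exact test. In both cases $|f^{(n)}(x)|\asymp x^{1-n}$ for $x\ge1$ and fixed $n\ge2$.

Let $\gamma_m$ be the $m$th cumulant of $Z$. The **Edgeworth approximation** $\Psi_k$ is defined by $\Psi_k(-\infty)=0$ and

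$$\int e^{\mathrm iux}\,d\Psi_k(x)=e^{-u^2/2}\sum_{j=0}^{k-2}[y^j]\exp\Big(\sum_{m\ge3}\frac{\gamma_m(\mathrm iu)^m}{m!}y^{m-2}\Big),$$

where $[y^j]$ extracts a coefficient. It uses only the first $k$ moments. For example, $\Psi_2=\Phi$ and $\Psi_3(x)=\Phi(x)-\gamma_3(x^2-1)\phi(x)/6$.

Put $h_{ij}(x)=x\log(x/\mu_{ij})-x+\mu_{ij}$. We have the elementary bounds

$$\frac{(x-\mu_{ij})^2}{2\max\{x,\mu_{ij}\}}\le h_{ij}(x)\le\frac{(x-\mu_{ij})^2}{\mu_{ij}},\qquad\text{hence}\qquad|x-\mu_{ij}|\le C(1+h_{ij}(x))\sqrt\nu. \tag{3}$$

Let $X$ be hypergeometric, binomial or Poisson with mean $\mu_{ij}$. For $z,y>0$, Hoeffding's (1963) comparison and the Chernoff bound give

$$E[z^X]\le e^{\mu_{ij}(z-1)},\qquad P(h_{ij}(X)>y)\le2e^{-y}. \tag{4}$$

Group the rows in consecutive pairs, leaving one alone if $r$ is odd, and do the same for the columns. A row group and a column group form a **block** $\beta$. At least $d/9$ blocks are $2\times2$.

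For MI let $f_{ij}=h_{ij}$. For Fisher's statistic let $f_{ij}(x)=\log x!-x\log\mu_{ij}+\mu_{ij}-\frac12\log\nu$. Let $T_\beta$ and $H_\beta$ be the sums of $f_{ij}(n_{ij})$ and $h_{ij}(n_{ij})$ over $\beta$. Then

$$T=\text{constant}+\sum_\beta T_\beta,\qquad|T_\beta|\le C(1+H_\beta). \tag{5}$$

The identity holds because the marginals determine $\sum n_{ij}\log\mu_{ij}$. For the bound in Fisher's case, Stirling's formula gives $f_{ij}(x)=h_{ij}(x)+\frac12\log\frac{x+1}\nu+O(1)$. By (3), $(x+1)/\nu\le C(1+h_{ij}(x))$. The reciprocal obeys the same bound, as one sees by treating $x\ge\mu_{ij}/2$ and $x<\mu_{ij}/2$ separately.

## 3. Expansions of Every Order

**Theorem 1.** *For every $k\ge2$ and $\Lambda\ge1$ there is a constant $C$ with the following property. If the marginals are $\Lambda$-balanced and every cluster has at least $C$ records, then for both choices of $f$ we have $\sigma>0$ and*

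$$\sup_x|P(Z\le x)-\Psi_k(x)|\le C\lambda^{-C}d^{-(k-1)/2}. \tag{6}$$

Section 3.1 bounds the cumulants. Sections 3.2 and 3.3 bound the characteristic function up to any polynomial frequency. Section 3.4 completes the proof and gives a converse, and Section 3.5 treats computation.

### 3.1. Cumulants

**Lemma 1.** *For each block $\beta$, let $g_\beta$ be a function of its entries with $|g_\beta|\le1+H_\beta$ on all nonnegative integer arguments. For every $m\ge2$, the $m$th cumulant of $\sum_\beta g_\beta$ has modulus at most $(Cm/\lambda)^{16m}d$, where $C$ depends only on $\Lambda$.*

*Proof.* We show that $m$ blocks lying in $u$ distinct row groups and $v$ distinct column groups have joint cumulant

$$|\kappa(g_{\beta_1},\dots,g_{\beta_m})|\le(Cm/\lambda)^{14m}\,r^{1-u}c^{1-v}. \tag{7}$$

There are at most $m^{2m}$ patterns of coincidences among the groups, and each is realized by at most $r^uc^v$ tuples. So the lemma follows from (7) by multilinearity. To prove (7), we give the dependence between columns and between rows complex strengths $s$ and $s'$, and apply the maximum principle.

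**Truncation.** Assume $r\le c$. Let $I,J$ be the sets of rows and columns met by the blocks, so $|I|,|J|\le2m$. Put $\bar a=\sum_Ia_i/N$ and $\bar b=\sum_Jb_j/N$. Write $x$ for a subtable on $I\times J$, with sums $x_{i+},x_{+j},x_{++}$.

For an integer $L\ge10m$, let $\Omega_L$ be the set of nonnegative integer $x$ with all $h_{ij}(x_{ij})\le L$. This is a product of intervals, and $|x_{ij}-\mu_{ij}|\le CL\sqrt\nu$ on $\Omega_{L+1}$. Let $\kappa^L$ be the joint cumulant conditional on $\Omega_L$. For large $L$ it equals the cumulant in (7).

Fix $L$. With a sufficiently large constant $C_1$, put

$$R=\frac{C_1m^4L^2}\lambda,\qquad\varepsilon=\frac{m^2L}{R\lambda\sqrt\nu}.$$

On $\Omega_{L+1}$ we write the law of $x$ as a constant times $Q(x)e^{W(1,1,x)}$, where $Q$ is a probability law and $W(s,s',x)$ is analytic in $s,s'$.

**Case 1: $R\le r$.** Under $Q$ the cells are independent Poisson variables with means $\mu_{ij}$. For $|s|\le c/R$ and $|s'|\le r/R$, set

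$$W=\sum_{i\in I}\sum_{l=0}^{x_{i+}-1}\log\Big(1-\frac{ls}{a_i}\Big)+\sum_{j\in J}\sum_{l=0}^{x_{+j}-1}\log\Big(1-\frac{ls'}{b_j}\Big)-\sum_{l=1}^{x_{++}}\log\Big(1-s\bar b-s'\bar a+\frac{lss'}N\Big).$$

The representation at $(1,1)$ follows from (2) after merging the rows outside $I$ and the columns outside $J$. We have $|s\bar b|,|s'\bar a|\le2m\Lambda/R$, and on $\Omega_{L+1}$,

$$\frac{sx_{i+}}{a_i}=s\bar b+O(\varepsilon),\qquad\frac{s'x_{+j}}{b_j}=s'\bar a+O(\varepsilon),\qquad\frac{ss'(x_{++}+1)}N=ss'\bar a\bar b+O(\varepsilon).$$

So every logarithm has its argument near 1. Increasing one entry by 1 changes $W$ by

$$\log(1-s\bar b)+\log(1-s'\bar a)-\log\big((1-s\bar b)(1-s'\bar a)\big)+O(\varepsilon)=O(\varepsilon).$$

Any two points of $\Omega_{L+1}$ are joined within it by at most $Cm^2L\sqrt\nu$ unit steps.

**Case 2: $r<R\le c$.** Merge the rows outside $I$, if any, into one extra row. Under $Q$ the columns in $J$ are independent multinomials with $b_j$ trials and probabilities $a_i/N$. For $|s|\le c/R$, set

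$$W=\sum_i\sum_{l=0}^{x_{i+}-1}\log(1-ls/a_i),$$

where the sum includes the extra row. At $s=1$, $e^W$ is proportional to the likelihood ratio of sampling without and with replacement. The total of the row sums is fixed. Hence a difference of two values of $W$ consists of at most $Cm^2L\sqrt\nu$ terms $\log(1-s\bar b)+O(\varepsilon)$, with equally many of each sign.

**Case 3: $c<R$.** Let $Q$ be the true law and $W=0$.

**Uniform bounds.** In each case, any two values of $W$ on $\Omega_{L+1}\cap\operatorname{supp}Q$ differ by at most $Cm^2L\sqrt\nu\,\varepsilon\le1/5$. Divide $e^W$ by its value at one fixed point, obtaining a weight $w$ with $|w-1|\le1/4$. For $L'\in\{L,L+1\}$, define

$$\langle F\rangle_{L'}=\frac{E_Q[Fw\mathbf 1_{\Omega_{L'}}]}{E_Q[w\mathbf 1_{\Omega_{L'}}]}.$$

By (4), $Q(\Omega_L)\ge1-8m^2e^{-L}$, so the denominators have modulus at least $1/2$. Also by (4), a product $F$ of $j\le m$ of the functions $g_\beta$ has $L^2(Q)$ norm at most $(Cm)^j$. The Cauchy–Schwarz inequality then gives

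$$|\langle F\rangle_{L'}|\le(Cm)^j,\qquad|\langle F\rangle_{L+1}-\langle F\rangle_L|\le(Cm)^jm\,e^{-L/2}.$$

In the formula for a joint cumulant in terms of moments, the coefficients have absolute sum at most $m^m$. The cumulants $\kappa^{L'}(s,s')$ formed with $\langle\cdot\rangle_{L'}$ are therefore analytic, and

$$|\kappa^L(s,s')|\le(Cm)^{2m},\qquad|\kappa^{L+1}(s,s')-\kappa^L(s,s')|\le(Cm)^{2m}e^{-L/2}. \tag{8}$$

**Order of vanishing.** In Cases 1 and 2, fix $s'$ and write $W=W_0+V$, where $V=\sum_{j\ge1}s^jW_j$. The function $W_0$ is a sum of functions of single columns. So at $s=0$ the normalized complex measure is a product over columns. For $j\ge1$, $W_j$ is a polynomial in $x$ of degree at most $j+1$, since it is obtained by summing polynomials of degree $j$ in $l$.

Let $\kappa_0$ denote cumulants at $s=0$. For small $s$,

$$\kappa^{L'}(s,s')=\sum_{n\ge0}\frac1{n!}\,\kappa_0(g_{\beta_1},\dots,g_{\beta_m},\underbrace{V,\dots,V}_{n}).$$

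Expand each $V$ into monomials. Under a product measure, a joint cumulant vanishes unless the sets of column groups used by its arguments form a connected hypergraph. Each $g_\beta$ uses one group, and a monomial accompanying $s^j$ uses at most $j+1$. Connecting $v$ groups thus requires total degree at least $v-1$ in $s$. Hence $\kappa^{L'}$ is divisible by $s^{v-1}$. In Case 1 it is, by symmetry, also divisible by $(s')^{u-1}$.

Divide by these powers and apply the maximum principle. At $(1,1)$, both bounds in (8) remain true after multiplication by $(R/r)^{u-1}(R/c)^{v-1}$. This holds in all three cases, because the factor for an unused parameter is at least 1. Finally, write the cumulant in (7) as $\kappa^{10m}+\sum_{L\ge10m}(\kappa^{L+1}-\kappa^L)$. The bounds $R^{u+v-2}\le(C_1m^4L^2/\lambda)^{2m}$ and $\sum_LL^{4m}e^{-L/2}\le(Cm)^{4m}$ give (7). □

### 3.2. Logarithms of Consecutive Integers

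The next lemma is a classical type of estimate (Baker, 1964; Rhin & Toffin, 1986). We include a proof because we need polynomial dependence on $z$.

**Lemma 2.** *For each integer $p\ge1$ there is $B_0$ such that the following holds. Let $z\ge B_0$ be an integer and $\omega_j=\log\frac{z+j}{z+j-1}$. If $x\in\mathbb Z^p$ is nonzero and $\max_j|x_j|\le H$, then*

$$\Big|\sum_{j=1}^px_j\omega_j\Big|\ge z^{-B_0}H^{-(p+1)}.$$

*Proof.* Write $\Xi=\sum_jx_j\omega_j$ and $U(y)=\prod_{j=0}^p(y-z-j)=\sum_su_sy^s$. For $n\ge p$, let $Q_l=[y^l]U^n$, which is zero for $l<0$. For integers $l$, put

$$I_j(l)=\int_{z+j-1}^{z+j}U(y)^ny^{-l-1}\,dy,\qquad S_l=\sum_jx_jI_j(l)-Q_l\,\Xi.$$

Termwise integration gives

$$I_j(l)-Q_l\omega_j=\sum_{s\ne l}\frac{Q_s}{s-l}\Big[y^{s-l}\Big]_{z+j-1}^{z+j}.$$

Each endpoint $y$ is an integer root of $U^n$ of multiplicity $n$, so $y^{n-s}$ divides $Q_s$ for $s\le n$. Hence $\operatorname{lcm}(1,\dots,(p+1)n)\,S_l$ is an integer for $0\le l\le n$.

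We claim that one of $S_{n-p},\dots,S_n$ is nonzero. The derivative of $U^{n+1}y^{-l}$ has integral zero between roots of $U$, and residue zero at the origin. Therefore

$$\sum_{s=0}^{p+1}u_s\big((n+1)s-l\big)S_{l-s}=0.$$

For $l\le n$, the coefficient with $s=p+1$ is nonzero. If the claim failed, we would thus have $S_l=0$ for all $l\le n$. Taking $l<0$ shows that $U^n\sum_jx_j\mathbf 1_{[z+j-1,z+j]}$ is orthogonal to every polynomial. This forces $x=0$, and the claim follows.

For $n-p\le l\le n$ and $z\ge p$, we have

$$|I_j(l)|\le p^{(p+1)n}z^{p-n},\qquad|Q_l|\le4^{(p+1)n}z^{pn+p}.$$

By Chebyshev's bound $\operatorname{lcm}(1,\dots,n)\le e^{O(n)}$, there is $b=b(p)\ge2p$ such that

$$1\le b^n\big(pHz^{p-n}+z^{pn+p}|\Xi|\big).$$

Let $\epsilon=1/(p+2)$ and $z\ge b^{1/\epsilon}$. Take the least $n$ with $z^{(1-\epsilon)n}\ge2pHz^p$. Then $n>p$, the first term on the right contributes at most $1/2$, and $z^{(1-\epsilon)n}\le2pHz^{p+1}$. Since $p+\epsilon=(p+1)(1-\epsilon)$,

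$$|\Xi|\ge\tfrac12z^{-p-(p+\epsilon)n}\ge\tfrac12z^{-p}(2pHz^{p+1})^{-(p+1)}.\qquad\square$$

Write $\Delta_\ell f(x)=f(x+\ell)-f(x)$. The next lemma follows by a pigeonhole transference. Its useful feature is that the exponent of $|t|$ tends to zero as $q$ grows.

**Lemma 3.** *For each integer $q\ge2$ there is an integer $B=B(q)$ with the following property. For $t_0>0$, every integer $z\ge B$ and all real $|t|\ge t_0$,*

$$\max_{0\le y<q}\big|e^{\mathrm it\Delta_1^2f(z+y)}-1\big|\ge\frac{z^{-B}\,|t|^{-4/(q-1)}}{C(q,t_0)},$$

*where the maximum is over integers $y$.*

*Proof.* Put $\theta_y=\Delta_1^2f(z+y)\in(0,1]$ and $\tau=|t|/2\pi$. Write $\tau\theta_y=A_y+\epsilon_y$, with $A_y$ a nearest integer. Let $H=\lfloor(q(\tau+1))^{1/(q-1)}\rfloor$.

On $\{0,\dots,H\}^q$, the form $\sum w_yA_y$ takes at most $qH(\tau+1)+1<(H+1)^q$ values. So it vanishes at some nonzero integer vector $w$ with all $|w_y|\le H$. For this vector,

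$$\tau\Big|\sum_yw_y\theta_y\Big|\le qH\max_y|\epsilon_y|.$$

We can write $\sum w_y\theta_y=\sum_{j=1}^{q+1}x_j\omega_j$ for a nonzero integer vector $x$ with $|x_j|\le C(q)zH$. For Fisher's statistic this is immediate, as $\theta_y=\omega_{y+2}$. For MI, define $w'$ by $\sum w'_jX^j=(1-X)^2\sum w_yX^y$. Then

$$\sum_yw_y\theta_y=\sum_{j=0}^{q+1}w'_j(z+j)\log(z+j),\qquad\sum_jw'_j(z+j)=0,$$

so we may take $x_j=\sum_{i\ge j}w'_i(z+i)$.

Lemma 2 with $p=q+1$ now gives $\max|\epsilon_y|\ge z^{-B}\tau H^{-(q+3)}/C(q)$ for a suitable $B$. To finish, use $H\le C(q,t_0)\tau^{1/(q-1)}$ and $|e^{2\pi\mathrm i\epsilon_y}-1|\ge4|\epsilon_y|$. □

### 3.3. The Characteristic Function

To apply Lemma 3, we need the four entries of a block to vary freely.

**Lemma 4.** *Fix $A\ge1$, and suppose that every cluster has at least $C$ records. Then a $2\times2$ block equals any given nonnegative integer matrix $x$ with $|x_{ij}-\mu_{ij}|\le A\sqrt\nu$ with probability at least $\lambda^C\nu^{-2}/C$.*

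*Proof.* Merge the other rows and the other columns, giving a $3\times3$ table with the block in its corner. Within this proof the notation refers to the merged table, except that $\mu,\lambda,\nu$ keep their values. Since $r,c\ge3$, we have $a_3,b_3\ge N/(3\Lambda)$.

The five outer cells thus have means at least $\max\{\nu,n_{\min}\}/C$, where $n_{\min}$ is the smallest cluster size. Their entries are determined by $x$ and lie within $4A\sqrt\nu$ of their means. If $n_{\min}$ is large, these entries are positive, and they satisfy $x_{ij}+1\le C\mu_{ij}$ and $h_{ij}(x_{ij})\le C$.

In the four corner cells, $x_{ij}+1\le C\nu$ and $h_{ij}(x_{ij})\le C+C\log(1/\lambda)$. The latter follows from (3) if $\mu\ge1$, and from $x_{ij}\le C$ otherwise.

By Stirling's formula, the probability (2) is of order

$$\Big(\frac{a_1a_2a_3b_1b_2b_3}N\Big)^{1/2}\prod_{i,j=1}^3\frac{e^{-h_{ij}(x_{ij})}}{\sqrt{x_{ij}+1}}.$$

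The product of the five outer means is at most $a_1a_2a_3b_1b_2b_3/N$, which proves the bound. □

**Proposition 1.** *Fix an integer $K\ge1$, and suppose that every cluster has at least $C$ records. Then $\sigma^2\ge\lambda^Cd/C$, and for $|t|\le d^K$,*

$$|E[e^{\mathrm itT}]|\le\exp\Big(-\frac{\lambda^Cd\,\min\{t^2,d^{-1/10}\}}C\Big)+C\lambda^{-C}d^{-K}. \tag{9}$$

*Proof.* Set

$$q=160K+1,\qquad B=B(q),\qquad\eta=\frac1{40(B+1)},\qquad n_0=1+\frac{K+1}\eta.$$

When proving (9) we may assume that $d$ is large and $t\neq0$.

Condition on the row and column sums of every block. By (2), the blocks become independent, and the law of each depends only on its own sums. Let $\chi_\beta$ be the conditional mean of $e^{\mathrm itT_\beta}$, and put $\delta_\beta=1-|\chi_\beta|^2$. Then

$$|E[e^{\mathrm itT}]|\le E\Big[\exp\Big(-\tfrac12\sum_\beta\delta_\beta\Big)\Big]. \tag{10}$$

Fix a $2\times2$ block, index its cells by $\{1,2\}^2$, and put

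$$D=E[\delta_\beta]^{1/2}=\|e^{\mathrm itT_\beta}-\chi_\beta\|_2.$$

We bound $D$ from below by isolating finite differences of $f$.

Let $\ell=\lfloor\sqrt\nu\rfloor$ and $z_{ij}=\lceil\mu_{ij}\rceil+B+\ell\asymp\nu$. Let $Y$ have independent entries, uniform on $\{z_{ij},\dots,z_{ij}+\ell-1\}$. Form $Y'$ by adding a fixed integer in $[0,q+n_0\ell]$ to $Y_{11}$. For $1\le\ell_1\le\ell$, put

$$Y''=Y'+\ell_1\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$

Both $Y'$ and $Y''$ have nonnegative entries within $C\sqrt\nu$ of the means, and point masses $\ell^{-4}\le16\nu^{-2}$. By Lemma 4, their laws are at most $C\lambda^{-C}$ times the law of the block. They have the same row and column sums, and hence the same value of $\chi_\beta$. The triangle inequality gives

$$\big\|e^{\mathrm it(T_\beta(Y'')-T_\beta(Y'))}-1\big\|_2\le C\lambda^{-C}D.$$

Now take $n-1\ge1$ further differences of the exponent in the coordinate $(1,1)$. This removes the other three cells and the affine function $f_{11}-f$. The result is a signed sum of $2^{n-1}$ exponents of the above form. Since $|e^{\mathrm i(\alpha\pm\alpha')}-1|\le|e^{\mathrm i\alpha}-1|+|e^{\mathrm i\alpha'}-1|$, we obtain

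$$\big\|\exp\big(\mathrm it\,\Delta_{\ell_1}\cdots\Delta_{\ell_n}f(Y_{11}+y)\big)-1\big\|_2\le C\lambda^{-C}D \tag{11}$$

for integers $2\le n\le n_0$, $1\le\ell_j\le\ell$ and $0\le y<q$. By the mean value theorem,

$$|\Delta_{\ell_1}\cdots\Delta_{\ell_n}f(Y_{11}+y)|\asymp\ell_1\cdots\ell_n\,\nu^{1-n}. \tag{12}$$

**Case 1: $|t|\le t_0$, for a small constant $t_0$.** Take $n=2$ and $\ell_1=\ell_2=\ell$. Then (12) is of order 1, and (11) gives $D\ge\lambda^C|t|/C$.

**Case 2: $t_0<|t|\le d^K$ and $\nu\ge d^\eta$.** Let $\ell_1,\ell_2$ be powers of two and the other steps be 1. For a given $n$, the right side of (12) increases by factors of two from $\nu^{1-n}$ to at least $\nu^{2-n}/4$. As $n$ varies, it comes within a factor of 4 of every number in $[\nu^{1-n_0},1]$. This interval contains $[d^{-K-1},1]$. For large $d$ we can therefore choose the parameters so that the exponent in (11) always has modulus in $[1/C,1]$. Hence $D\ge\lambda^C/C$.

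**Case 3: $t_0<|t|\le d^K$ and $\nu<d^\eta$.** Take $n=2$ and $\ell_1=\ell_2=1$. Keep only the event $Y_{11}=z_{11}$, which has probability $1/\ell$. Lemma 3 and (11) give

$$D\ge\lambda^C\nu^{-B-1}d^{-1/40}/C\ge\lambda^Cd^{-1/20}/C.$$

It remains to combine the blocks. Let $V_\beta$ be the conditional variance of $T_\beta$. Then $\delta_\beta\le t^2V_\beta$, and $E[V_\beta^2]\le C$ by (4) and (5). Case 1, which holds for every $d$, shows that for $2\times2$ blocks

$$E[V_\beta]\ge\lambda^C/C. \tag{13}$$

Thus $\sigma^2\ge\sum_\beta E[V_\beta]\ge\lambda^Cd/C$.

In Case 1 put $g_\beta=\min\{1,\delta_\beta/t^2\}$. For a nonnegative variable $X$, Cauchy–Schwarz gives $E[\min\{1,X\}]\ge E[X]^2/E[X+X^2]$. Hence $E[g_\beta]\ge\lambda^C/C$ for $2\times2$ blocks. In Cases 2 and 3 put $g_\beta=\delta_\beta$.

In every case $S=\sum g_\beta$ has mean at least $\lambda^Cd^{9/10}/C$. By Lemma 1, its central moment of order $4K$ is at most $C\lambda^{-C}d^{2K}$. Markov's inequality gives

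$$P(S<E[S]/2)\le C\lambda^{-C}d^{-K}.$$

Outside this event, $\sum\delta_\beta$ is at least $\lambda^Cdt^2/C$ in Case 1, and at least $\lambda^Cd^{9/10}/C$ otherwise. Now (9) follows from (10). □

### 3.4. The Expansion and Its Range of Validity

*Proof of Theorem 1.* Apply Proposition 1 with $K=k$. Its variance bound, together with Lemma 1 and (5), gives

$$|\gamma_m|\le(m^{48}\rho)^{m-2}\quad\text{for all }m\ge3,\qquad\text{where }\rho=C\lambda^{-C}d^{-1/2}. \tag{14}$$

In particular, $\sup|\Psi_k|\le C\lambda^{-C}$. After enlarging its constant, (6) is therefore trivial if $d$ is bounded, or if $\lambda<d^{-\epsilon}$ for a fixed $\epsilon>0$. So assume that $d$ is large and $\lambda\ge d^{-\epsilon}$, with $\epsilon$ small in terms of the preceding constants. Then $\rho\le d^{-1/3}$ and $\sigma\ge1$.

Let $\psi(u)=E[e^{\mathrm iuZ}]$, and let $\psi_k$ be the Fourier transform of $\Psi_k'$. Esseen's smoothing inequality (Feller, 1971, §XVI.3) bounds the left side of (6) by

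$$\frac1\pi\int_{|u|\le\sigma d^k}\frac{|\psi(u)-\psi_k(u)|}{|u|}\,du+\frac{24\sup|\Psi_k'|}{\pi\sigma d^k}.$$

The last term is $O(d^{-k})$. Put $L=2\lceil d^{1/200}\rceil$, so that $L^{50}\rho$ is small. We split the integral at $u_0=\sqrt L/e$.

**Low frequencies.** Let $G(w)=\exp\big(\sum_{m=2}^L\gamma_mw^m/m!\big)$. For $|w|\le\sqrt L$, the terms with $m\ge3$ have absolute sum at most 1, by (14). Cauchy's estimate then bounds the $j$th Taylor coefficient of $G$ by $e^{L/2+1}L^{-j/2}$. For $j\le L$ this coefficient is $E[Z^j]/j!$.

As $L$ is even, $\psi(u)$ differs from its Taylor polynomial of degree $L-1$ by at most $E[Z^L]u^L/L!$. Thus, for $|u|\le u_0$,

$$|\psi(u)-G(\mathrm iu)|\le3e^{L/2+1}\big(|u|/\sqrt L\big)^L.$$

This contributes $O(e^{-L/2})$ to the integral.

Next put $S(y)=\sum_{m=3}^L\gamma_m(\mathrm iu)^my^{m-2}/m!$, so that $G(\mathrm iu)=e^{-u^2/2+S(1)}$. For $|u|\le u_0$ and $0\le y\le1$, we have $|S(y)|\le1$. For $1\le j\le k-1$, (14) also gives

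$$|S^{(j)}(y)|\le\rho^j|u|^{j+2}\sum_{m\ge j+2}m^{48j}2^{-(m-2-j)}\le C\rho^j|u|^{j+2}.$$

Taylor's theorem for $e^{S(y)}$ yields

$$|G(\mathrm iu)-\psi_k(u)|\le C\rho^{k-1}\big(|u|^{k+1}+|u|^{3k-3}\big)e^{-u^2/2}.$$

This contributes $O(\rho^{k-1})$.

**High frequencies.** For $u_0\le|u|\le\sigma d^k$, put $t=u/\sigma$. Lemma 1 gives $\sigma^2\le C\lambda^{-C}d$, so $dt^2\ge\lambda^CL/C$. By (9) and the choice of $\epsilon$,

$$|\psi(u)|\le\exp(-d^{1/400})+C\lambda^{-C}d^{-k}.$$

Integration against $du/|u|$ costs a factor $O(\log d)$. Finally, $\psi_k$ is $e^{-u^2/2}$ times a polynomial of bounded degree and coefficients, so it contributes $O(d^{-k})$ on this range. Adding the contributions proves (6). □

Some restriction on sparsity and on cluster size is necessary. For expansions of all orders, the exact condition is simple.

**Theorem 2.** *Consider $\Lambda$-balanced marginals with $\Lambda$ fixed and $d\to\infty$. For either choice of $f$, the following are equivalent.*

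*(a) $\max_{i,j}n_{ij}\to\infty$ in probability.*

*(b) The smallest cluster size tends to infinity, and $N/(rc)\ge d^{-o(1)}$.*

*(c) Eventually $\sigma>0$, and for every $k\ge2$ the left side of (6) is at most $d^{-(k-1)/2+o(1)}$.*

*(d) $\max_xP(T=x)=O(d^{-K})$ for every $K$.*

*Proof.* Suppose that (b) fails. Along a subsequence, either some cluster has bounded size or $\mu\le d^{-\alpha}$ for a fixed $\alpha>0$. In the first case, balance bounds all clusters of that clustering, and hence all cells. In the second, factorial moments give $P(\max n_{ij}\ge L)\le\sum\mu_{ij}^L\to0$ for a fixed integer $L>1/\alpha$. So (a) implies (b).

Theorem 1 shows that (b) implies (c). Since $\Psi_k$ is continuous, (c) implies (d).

On the event $\max n_{ij}\le L$, the statistic $T$ takes at most $(d+1)^{L+1}$ values. Under (d), this event therefore has probability tending to zero for each fixed $L$, which is (a). □

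**The exponent in (6) is optimal.** Take MI, fix $r,c$ and let $N\to\infty$. Then $2N\cdot\mathrm{MI}$ converges in law to $\chi^2_{(r-1)(c-1)}$, and its moments converge by (4). Hence

$$\gamma_3\to\sqrt{8/((r-1)(c-1))}. \tag{15}$$

The difference $\Psi_{k+1}-\Psi_k$ is $\phi$ times a polynomial whose leading coefficient has modulus $|\gamma_3/6|^{k-1}/(k-1)!$. Theorem 1 with $k+1$ then shows that, for large $d$ and sufficiently large $N$, the error of $\Psi_k$ is at least $d^{-(k-1)/2}/C$.

**Pair counting has no such expansion.** For fixed marginals, the Rand, adjusted Rand and Jaccard indices are functions of $\sum\binom{n_{ij}}2$. If $\mu$ is bounded, this nonnegative integer has mean $O(d)$. By Markov's inequality it has an atom of mass at least a constant times $1/d$. So no transformation of these indices is within Kolmogorov distance $o(1/d)$ of a continuous law.

### 3.5. Computational Complexity

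We count real arithmetic operations and evaluations of $\log$, $\exp$ and $\Phi$.

**Theorem 3.** *Fix an integer $K\ge1$ and $\Lambda\ge1$. Suppose that the marginals are $\Lambda$-balanced, that $1/\Lambda\le N/(rc)\le\Lambda$, and that every cluster has at least $C$ records. Given the marginals and an observed value $T_{\rm obs}$, the p-value $P(T\ge T_{\rm obs})$ can be computed deterministically, with additive error at most $N^{-K}$, in $O((r+c)(\log N)^C)$ operations.*

*Proof.* Take $k=2K+2$. By Theorem 1, $1-\Psi_k((T_{\rm obs}-E[T])/\sigma)$ is within $O(N^{-K-1/2})$ of the p-value. Since $0\le T\le N\log N$ and $\sigma\ge1$, it suffices to compute the first $k$ moments of $T$ with error smaller than every power of $1/N$.

Newton's formula gives $f(x)=\sum_j\Delta_1^jf(0)\binom xj$ for integers $x\ge0$, with $|\Delta_1^jf(0)|\le8^j$. Truncate the sum at $L=\lceil\log^2N\rceil$, and let $\tilde T$ be the resulting statistic. The error in a cell is at most $9^{n_{ij}}\mathbf 1\{n_{ij}>L\}\le2^{-L}18^{n_{ij}}$. As the means are bounded, (4) gives $\|T-\tilde T\|_k\le Cd\,2^{-L}$. So it suffices to compute $E[\tilde T^m]$ for $m\le k$.

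Expand $\tilde T^m$ over tuples of cells, and group the tuples by their coincidences among rows and among columns. There are boundedly many patterns. For each pattern, the product expands into $L^{O(1)}$ products of falling factorials of distinct cells, with coefficients that depend only on the pattern. Their means are

$$E\Big[\prod_{i,j}(n_{ij})_{l_{ij}}\Big]=\frac{\prod_i(a_i)_{l_{i+}}\prod_j(b_j)_{l_{+j}}}{(N)_{l_{++}}}.$$

The sums over rows and over columns therefore separate. The sum of $\prod_{s=1}^u(a_{i_s})_{l_s}$ over distinct $i_1,\dots,i_u$ is the coefficient of $X_1\cdots X_u$ in $\prod_i(1+\sum_s(a_i)_{l_s}X_s)$. Working modulo all $X_s^2$, we compute it in $O(rL)$ operations. The columns are treated in the same way. □

For a p-value bounded away from 0 and 1, plain Monte Carlo needs on the order of $N^{2K}$ tables to reach this accuracy.

## 4. Consequences for Clustering Comparison

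In this section $f(x)=x\log x$, so $Z=\mathrm{SMI}$.

### 4.1. Interpretability

We first assess the two approximations suggested by Romano et al. (2014).

**Corollary 1.** *Assume the hypotheses of Theorem 1 with $k=3$. Fit a Normal law and a Gamma law to the mean and variance of MI, and let $\alpha=E[\mathrm{MI}]^2/\mathrm{Var}(\mathrm{MI})$. Up to errors of at most $C\lambda^{-C}/d$, their Kolmogorov distances from the law of MI are respectively*

$$\frac{|\gamma_3|}{6\sqrt{2\pi}}\qquad\text{and}\qquad\frac{|\gamma_3-2/\sqrt\alpha|}{6\sqrt{2\pi}}.$$

*Both are at most $C\lambda^{-C}d^{-1/2}$.*

*Proof.* The fitted Gamma law has shape $\alpha$. By the classical Edgeworth expansion, its standardized distribution function is $\Phi(x)-(x^2-1)\phi(x)/(3\sqrt\alpha)+O(1/\alpha)$, uniformly in $x$.

We have $N\cdot\mathrm{MI}=\sum_\beta H_\beta$. For $2\times2$ blocks, (4) and (13) give $E[H_\beta]\ge E[H_\beta^2]^2/E[H_\beta^3]\ge\lambda^C/C$. With Lemma 1, this shows that $\alpha\ge\lambda^Cd/C$. Now compare both laws with $\Psi_3$, using (14) and $\max_x|x^2-1|\phi(x)=1/\sqrt{2\pi}$. □

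### 4.2. Selection Bias

The function $\Psi_k$ need not be monotone. We make it so and then pass to the Normal scale, in the spirit of Cornish & Fisher (1938):

$$F_k(x)=\frac{\int_{-\infty}^x|\Psi_k'|}{\int_{-\infty}^\infty|\Psi_k'|},\qquad\mathrm{SMI}^{(k)}=\Phi^{-1}\big(F_k(\mathrm{SMI})\big).$$

For fixed marginals, $\mathrm{SMI}^{(k)}$ is a strictly increasing function of MI that depends only on its first $k$ moments.

Fix a reference clustering and $M\ge2$ independent candidates. Each candidate is uniformly random, with prescribed cluster sizes, on a prescribed subset of the records. It is compared with the reference restricted to that subset. This setting covers both kinds of bias identified by Romano et al. (2014). The highest score wins, and ties are broken arbitrarily. Let $d$ and $\lambda$ now denote their smallest values among the $M$ tables.

**Theorem 4.** *(a) Suppose that all $M$ tables satisfy the hypotheses of Theorem 1 for a given $k$. Under $\mathrm{SMI}^{(k)}$, each candidate wins with probability within $C\lambda^{-C}d^{-(k-1)/2}$ of $1/M$. The constant does not depend on $M$.*

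*(b) Suppose that they satisfy these hypotheses for $k=3$. Let $\gamma^{(l)}$ be the skewness of MI for candidate $l$, and let $\bar\gamma$ be the average of these values. Let $X_M$ be the maximum of $M$ independent standard Normal variables. Under SMI, candidate $l$ wins with probability*

$$\frac1M+\frac{E[X_M^3-3X_M]}{6(M-1)}\,\big(\gamma^{(l)}-\bar\gamma\big)+O_{M,\Lambda}\big(\lambda^{-C}/d\big).$$

*Proof.* We may assume $\rho\le1$ in (14), since otherwise the bounds are trivial.

(a) Write $\Psi_k'=\phi\,(1+R)$, where $R$ is a polynomial of bounded degree with coefficients $O(\rho)$. The negative part of $1+R$ is at most $|R|^k$. Hence $\sup|F_k-\Psi_k|\le C\rho^k$.

By Theorem 1, $\Phi(\mathrm{SMI}^{(k)})$ is then within Kolmogorov distance $\delta=C\lambda^{-C}d^{-(k-1)/2}$ of the uniform law, and we may assume $\delta<1/2$. The quantile coupling puts these $M$ transformed scores within $\delta$ of independent uniform variables $U_1,\dots,U_M$.

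Candidate 1 wins if $U_1>\max_{l>1}U_l+2\delta$. This event has probability $(1-2\delta)^M/M\ge1/M-2\delta$. It can win only if $U_1\ge\max_{l>1}U_l-2\delta$, which has probability at most $1/M+2\delta$.

(b) Let $G_l$ be the distribution function of the $l$th score. The winning probability of candidate 1 lies between $\int\prod_{l>1}G_l(x-)\,dG_1(x)$ and $\int\prod_{l>1}G_l(x)\,dG_1(x)$. Replace each $G_l$ with $l>1$ by its approximation $\Psi_3$, and then do the same for $G_1$ using integration by parts. Up to $O_{M,\Lambda}(\lambda^{-C}/d)$, both integrals equal

$$\frac1M+\frac{\gamma^{(1)}}6\int(x^3-3x)\,\phi\,\Phi^{M-1}\,dx-\sum_{l>1}\frac{\gamma^{(l)}}6\int(x^2-1)\,\phi^2\,\Phi^{M-2}\,dx.$$

The first integral is $E[X_M^3-3X_M]/M$. By parts, it is also $M-1$ times the second. Collecting terms gives the formula. □

For two candidates, the leading bias of SMI towards the first is $(\gamma^{(2)}-\gamma^{(1)})/(24\sqrt\pi)$. By (15), this is of order $d^{-1/2}$ for sufficiently dense tables in which one candidate has twice as many clusters as the other. The residual bias of SMI is therefore real, and a third moment reduces it to $O(1/d)$.

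## 5. Discussion and Conclusion

Subtracting the mean and dividing by the standard deviation are the first two members of an infinite sequence of adjustments. For balanced clusterings with large enough clusters and $N/(rc)$ bounded below, each further moment gains a factor $\sqrt{rc}$ in the bounds on selection bias and on p-value error. This includes tables with a constant average count below 5, where the chi-square approximation is usually rejected. The reason is arithmetic: the logarithms in MI and in Fisher's statistic prevent the concentration on a lattice that limits pair-counting measures.

The results have limits. The constants are large and have not been optimized, so we make no claim about accuracy on small tables. The errors are additive and do not give relative accuracy for exponentially small p-values. Strongly unbalanced clusterings are not covered. Neither are clusterings with only two clusters, for which the four cells of a block cannot vary freely. Extending the expansion to these two cases remains open.

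## References

Angst, J. and Poly, G. A weak Cramér condition and application to Edgeworth expansions. *Electronic Journal of Probability*, 22, 2017.

Baker, A. Approximations to the logarithms of certain rational numbers. *Acta Arithmetica*, 10:315–323, 1964.

Bobkov, S. G. Central limit theorem and Diophantine approximations. *Journal of Theoretical Probability*, 31, 2018.

Cornish, E. A. and Fisher, R. A. Moments and cumulants in the specification of distributions. *Revue de l'Institut International de Statistique*, 5:307–320, 1938.

Dobra, A. and Gehrke, J. Bias correction in classification tree construction. In *ICML*, pp. 90–97, 2001.

Dolgopyat, D. and Fernando, K. An error term in the central limit theorem for sums of discrete random variables. *International Mathematics Research Notices*, 2023.

*Fast exact p-values for tests on counts.* arXiv:2612.32871, 2026.

Feller, W. *An Introduction to Probability Theory and Its Applications*, volume II. Wiley, 2nd edition, 1971.

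Féray, V. Weighted dependency graphs. *Electronic Journal of Probability*, 23, 2018.

Götze, F. and Hipp, C. Asymptotic expansions for sums of weakly dependent random vectors. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 64:211–239, 1983.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

Hubert, L. and Arabie, P. Comparing partitions. *Journal of Classification*, 2:193–218, 1985.

Klede, K., Altstidl, T., Zanca, D., and Eskofier, B. p-value adjustment for monotonous, unbiased, and fast clustering comparison. In *NeurIPS*, 2023.

Koehler, K. J. Goodness-of-fit tests for log-linear models in sparse contingency tables. *Journal of the American Statistical Association*, 81:483–493, 1986.

Mehta, C. R. and Patel, N. R. A network algorithm for performing Fisher's exact test in r × c contingency tables. *Journal of the American Statistical Association*, 78:427–434, 1983.

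Mirakhmedov, S. M. The probabilities of large deviations for a certain class of statistics associated with multinomial distribution. *ESAIM: Probability and Statistics*, 24:581–606, 2020.

Mirakhmedov, S. M., Jammalamadaka, S. R., and Mohamed, I. B. On Edgeworth expansions in generalized urn models. *Journal of Theoretical Probability*, 27:725–753, 2014.

Morris, C. Central limit theorems for multinomial sums. *Annals of Statistics*, 3:165–188, 1975.

Rhin, G. and Toffin, P. Approximants de Padé simultanés de logarithmes. *Journal of Number Theory*, 24:284–297, 1986.

Romano, S., Bailey, J., Vinh, N. X., and Verspoor, K. Standardized mutual information for clustering comparisons: One step further in adjustment for chance. In *ICML*, 2014.

Romano, S., Vinh, N. X., Bailey, J., and Verspoor, K. Adjusting for chance clustering comparison measures. *Journal of Machine Learning Research*, 17, 2016.

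Saulis, L. and Statulevičius, V. A. *Limit Theorems for Large Deviations*. Kluwer, 1991.

Siotani, M. and Fujikoshi, Y. Asymptotic approximations for the distributions of multinomial goodness-of-fit statistics. *Hiroshima Mathematical Journal*, 14:115–124, 1984.

Vinh, N. X., Epps, J., and Bailey, J. Information theoretic measures for clusterings comparison: Is a correction for chance necessary? In *ICML*, pp. 1073–1080, 2009.
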